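\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\A{\mathcal A}
\def\E{\mathbb E}
\def\e{\epsilon}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\P{\mathbb P}
\def\R{\mathbb R}

\begin{document}

\title[Noise as delay in optimal switching]{Noise as delay in a Brownian\\ optimal switching problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Olofsson's two mode switching problem, in which the revenue rate is a Brownian motion observed in white noise of level $\e$, the switching costs are constant and the horizon is finite. Olofsson proved that the value is non-increasing in $\e$ and lies within an explicit multiple of $\sqrt\e$ of the full information value. We give an elementary and self-contained proof of both statements by showing that the noise has the same effect on the value as a deterministic observation delay of at most $\e$. Monotonicity becomes an inclusion between sets of strategies, and a shift in time gives the error bound with a smaller constant. Shifting the strategy instead gives an error of order $\e$ for bounded initial estimates.
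\end{abstract}

\maketitle

\section{Introduction}

This note concerns an optimal switching problem (OSP) in which a manager opens and closes a production facility, paying a fixed cost each time. An open facility earns revenue at a rate given by a Brownian motion $W$, and a closed one earns nothing. The manager sees $W$ only through white noise of level $\e$. Two questions arise: does more noise always hurt her, and how much does she lose when the noise is small?

Numerical methods for switching problems with noisy observations were developed in \cite{LiNO15}. For the model above, both questions were answered by Olofsson \cite[Theorems 3.1 and 3.2]{O15}. His proof starts from the filtering and innovation theorems in \cite{LS78}. Monotonicity in $\e$ is then derived from a convexity lemma, the characterization of the value as the viscosity solution of a system of variational inequalities \cite{DHP10}, the viscosity description of convexity \cite{ALL97} and a comparison principle. The bound of order $\sqrt\e$ uses an optimal strategy and, following F\"ahrmann's work on optimal stopping \cite{F78}, the running maximum of a stochastic integral and the reflection principle.\footnote{Our numbering and comparisons refer to the preprint \cite{O15}. The abstract of the journal version \cite{O18} also describes a PDE method. We have not compared its statements with ours, and claim no priority for the sharper estimates below.}

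The proof given here needs none of these tools. We show that every noise level leads to the same objective, for the same Brownian motion, and that $\e$ only determines how late the manager sees this Brownian motion. Both theorems then follow in a few lines. The argument uses basic properties of Gaussian variables and Fubini's theorem; even the filter is verified directly.

Several ingredients are known from other settings. Comparing two observers by adding noise goes back to Blackwell \cite{B53}; see \cite[Theorem 2]{P26} for a recent use. Here this would give monotonicity at time $0$. It does not directly cover later starting times, at which the theorem compares managers with equal conditional means but different conditional variances. Closest to our argument are the comparisons of Gaussian information flows about a fixed unknown state by Greenshtein \cite{G96} and by Liang, Mu and Syrgkanis \cite[Lemma 5]{LMS22}, the latter of which represents the conditional mean as a time-changed Brownian motion. Time changes are also used to prove monotonicity in volatility in \cite{H98} and \cite{AJO14}, and shifting decision times is a standard device in problems with delay \cite{Ok05}. Our contribution is to combine these ideas in one representation, Proposition~\ref{prop:delay}, which yields the monotonicity and the error bounds together.

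Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:results} states the results, which are proved in Section~\ref{sec:proofs}. An example with a closed form solution is worked out in Section~\ref{sec:example}, and Section~\ref{sec:end} sums up.

\section{Problem formulation and preliminaries}\label{sec:setup}

\subsection{Full information optimal switching problems}
Fix times $0\le t\le T<\infty$ and an initial mode $i\in\{0,1\}$, where $1$ means open. A \emph{strategy} is a left-continuous process $\mu=(\mu_s)_{t\le s\le T}$ with values in $\{0,1\}$, with $\mu_t=i$ and with finitely many jumps. An immediate switch, $\mu_{t+}\ne i$, is allowed. The cost $C(\mu)$ is $c_{01}$ times the number of upward jumps plus $c_{10}$ times the number of downward jumps. The description by switching times in \cite{O15} also allows simultaneous switches and switches at $T$, but these only add cost.

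For a continuous Gaussian process $X=(X_s)_{t\le s\le T}$ with natural filtration $\F^X$, put
\[
J(X,\mu)=\E\left[\int_t^T X_s\mu_s\,ds-C(\mu)\right],
\qquad
V(X)=\sup_{\mu\ \F^X\text{-adapted}}J(X,\mu).
\]
We record the standard fact that independent information has no value.

\begin{lemma}\label{lem:indep}
The number $V(X)$ depends only on the law of $X$. It is unchanged if the supremum is taken over strategies adapted to $(\sigma(Y)\vee\F^X_s)_s$, where $Y$ is a continuous process independent of $X$.
\end{lemma}

\begin{proof}
Such a strategy can be written $\mu=\Phi(Y,X)$, where $\Phi$ is measurable and $\Phi_s$ uses the path of $X$ only up to time $s$: apply the Doob--Dynkin lemma at rational times and take left limits. By Fubini's theorem, $\Phi(y,X)$ is an $\F^X$-adapted strategy for almost every $y$, and
\[
J(X,\mu)=\int J\bigl(X,\Phi(y,X)\bigr)\,\P(Y\in dy)\le V(X).
\]
Since $Y$ may also be ignored, the two suprema agree. With $Y$ absent we get $V(X)=\sup_\Phi J(X,\Phi(X))$, which is determined by the law of $X$.
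\end{proof}

\subsection{Incomplete information optimal switching problems}
Let $W$ and $\bar W$ be independent Brownian motions with $W_0=x$ and $\bar W_0=0$. For $\e\ge0$ the manager observes
\[
\xi^\e_s=x+\int_0^sW_r\,dr+\e\bar W_s .
\]
Let $\F^\e$ be the filtration of $\xi^\e$ and let $m^\e_s=\E[W_s\mid\F^\e_s]$ be her estimate of the revenue rate. As in \cite[(3.1)]{O15}, the value function is
\begin{equation}\label{eq:value}
v^\e_i(t,m)=\sup_{\mu\ \F^\e\text{-adapted}}
\E\left[\int_t^T m^\e_s\mu_s\,ds-C(\mu)\;\middle|\;m^\e_t=m\right].
\end{equation}
For $\e=0$ the observations reveal $W$, so that $m^0=W$ and $v^0_i$ is the full information value.

\subsection{Assumptions}
The costs $c_{01}$ and $c_{10}$ are positive constants. Filtrations are completed and path properties hold almost surely. All the processes $W$, $\xi^\e$, $m^\e$ are jointly Gaussian, and the conditioning in \eqref{eq:value} is the usual Gaussian one. For $t=0$ it means that $x=m$.

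\section{Main results}\label{sec:results}

We begin with the form which the classical Kalman--Bucy filter \cite{KB61} takes in this model. Put
\[
\theta^\e_s=\e\tanh(s/\e)\quad(\e>0),\qquad \theta^0_s=0 .
\]

\begin{proposition}\label{prop:filter}
Given $\F^\e_s$, the law of $W_s$ is normal with mean $m^\e_s$ and variance $\theta^\e_s$. The process $m^\e$ is a continuous Gaussian process with independent centred increments and $\operatorname{Var}m^\e_s=s-\theta^\e_s$, and it generates the filtration $\F^\e$.
\end{proposition}

Conditioning on $m^\e_t$ in \eqref{eq:value} is therefore the same as conditioning on the whole conditional law of $W_t$. The next two theorems hold for all $i\in\{0,1\}$, $t\in[0,T]$ and $m\in\R$.

\begin{theorem}[Monotonicity]\label{thm:mono}
If $0\le\e_1\le\e_2$, then $v^{\e_2}_i(t,m)\le v^{\e_1}_i(t,m)$.
\end{theorem}

Thus a more accurate signal never harms the manager. Her loss relative to full information is controlled by the amount by which the conditional variance still grows between $t$ and $T$.

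\begin{theorem}[Convergence]\label{thm:conv}
Let $\e>0$ and $\delta=\theta^\e_T-\theta^\e_t$, so that $0\le\delta\le\e$. Then
\begin{equation}\label{eq:sqrt}
0\le v^0_i(t,m)-v^\e_i(t,m)\le(T-t)\sqrt{\frac{\delta}{2\pi}} .
\end{equation}
In particular $v^\e_i\to v^0_i$ uniformly on $[0,T]\times\R$ as $\e\searrow0$. Moreover,
\begin{equation}\label{eq:linear}
v^0_i(t,m)-v^\e_i(t,m)\le\delta\sqrt{m^2+T-t}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:mono} is \cite[Theorem 3.1]{O15}. The upper bound in \cite[Theorem 3.2]{O15} is
\[
(T-t)\left(\frac4\pi\log2-\frac2\pi\right)^{1/2}\sqrt\e .
\]
It follows from \eqref{eq:sqrt} because $\delta\le\e$ and $\frac12<4\log2-2$. The estimate \eqref{eq:linear} is a by-product and is not needed for this.

\section{Proof of the main results}\label{sec:proofs}

We first verify the filter, then convert the noise into a delay, and finally read off the two theorems.

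\subsection{Stochastic filtering}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
The case $\e=0$ is immediate, so let $\e>0$. After subtracting deterministic functions from $W$ and $\xi^\e$ we may take $x=0$. Put $a(s)=\cosh(s/\e)$, $b(s)=\sinh(s/\e)$ and
\[
M_s=\frac1{\e a(s)}\int_0^s b\,d\xi^\e,
\qquad
U_s=\int_0^s a\,dW-\int_0^s b\,d\bar W .
\]
The integrands are smooth and deterministic, so these integrals are defined path by path through integration by parts. For $0<r<s$ we have $\xi^\e_s-\xi^\e_r=\int_r^s(\e/b)\,d(aM)$. Letting $r\searrow0$ shows that the continuous Gaussian process $M$ generates $\F^\e$.

Since $b=\e a'$, integration by parts gives $W_s-M_s=U_s/a(s)$. For $r\le s$,
\[
\E[U_sW_r]=\e b(r),
\qquad
\E[U_s\xi^\e_r]=\int_0^r\e b(q)\,dq-\e\int_0^r b(q)\,dq=0 .
\]
By joint Gaussianity, the centred variable $W_s-M_s$ is independent of $\F^\e_s$. Hence $m^\e_s=M_s$, and the conditional law of $W_s$ is normal with variance
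\[
\E[(W_s-M_s)^2]=\E[(W_s-M_s)W_s]=\e b(s)/a(s)=\theta^\e_s .
\]
It follows that $\operatorname{Var}M_s=s-\theta^\e_s$. Finally, $\E[M_s\mid\F^\e_r]=\E[W_s\mid\F^\e_r]=M_r$ for $r\le s$. The increments of $M$ are thus centred and uncorrelated, hence independent.
\end{proof}

\subsection{Reduction to delayed information}
Fix $i$, $t$ and $m$. Let $B=(B_s)_{s\in\R}$ be a two-sided Brownian motion with $B_t=m$, and let
\[
\G_s=\sigma(B_r-B_q:\ q\le r\le s),\qquad s\in\R,
\]
be the filtration of its increments. Every increment of $B$ after time $s$ is independent of $\G_s$. For $t\le s\le T$ define the delay $d_\e(s)=\theta^\e_s-\theta^\e_t$, that is,
\begin{equation}\label{eq:delay}
d_0(s)=0,\qquad d_\e(s)=\int_t^s\frac{dr}{\cosh^2(r/\e)}\quad(\e>0).
\end{equation}
Let $\A^\e$ be the set of strategies such that $\mu_s$ is $\G_{s-d_\e(s)}$-measurable for every $s$.

\begin{proposition}\label{prop:delay}
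For every $\e\ge0$,
\[
v^\e_i(t,m)=\sup_{\mu\in\A^\e}J(B,\mu).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:delay}, the function $s-d_\e(s)$ increases continuously from the value $t$. Put $X_s=B_{s-d_\e(s)}$. By Proposition~\ref{prop:filter}, the filtration in \eqref{eq:value} is that of $m^\e$. Moreover, given $m^\e_t=m$, the future $(m^\e_s)_{t\le s\le T}$ has the law of $X$ and is independent of the past $(m^\e_s)_{s\le t}$. So Lemma~\ref{lem:indep} gives $v^\e_i(t,m)=V(X)$.

Next, $\G_{s-d_\e(s)}=\sigma(Y)\vee\F^X_s$, where $Y=(B_r)_{r\le t}$ is independent of $X$. The same lemma gives $V(X)=\sup_{\mu\in\A^\e}J(X,\mu)$. For $\mu\in\A^\e$ the increment $B_s-X_s$ is centred and independent of $\mu_s$, and therefore $J(X,\mu)=J(B,\mu)$.
\end{proof}

\begin{remark}
Changing $m$ adds a constant to $B$. This leaves $\A^\e$ unchanged and acts affinely on each $J(B,\mu)$. Hence $v^\e_i(t,\cdot)$ is convex, which recovers \cite[Lemma 4.1]{O15}. We do not use this fact.
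\end{remark}

\subsection{Proof of Theorem~\ref{thm:mono}}
By \eqref{eq:delay}, $\e_1\le\e_2$ implies $d_{\e_1}\le d_{\e_2}$. Thus $\A^{\e_2}\subset\A^{\e_1}$, and Proposition~\ref{prop:delay} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
The lower bound is a case of Theorem~\ref{thm:mono}. Let $\mathcal D$ be the set of strategies such that $\mu_s$ is $\G_{s-\delta}$-measurable for every $s$. Since $d_\e(s)\le d_\e(T)=\delta$, we have $\mathcal D\subset\A^\e$.

To prove \eqref{eq:sqrt} we shift the Brownian motion. Put
\[
Z=B_t-B_{t-\delta},\qquad B'_s=B_{s-\delta}+Z .
\]
Then $B'$ is again a two-sided Brownian motion with $B'_t=m$, and the filtration of its increments is $(\G_{s-\delta})_s$. Proposition~\ref{prop:delay}, applied to $B'$ with noise level $0$, gives $v^0_i(t,m)=\sup_{\mu\in\mathcal D}J(B',\mu)$. For $\mu\in\mathcal D$ the increment $B_s-B_{s-\delta}$ is centred and independent of $\mu_s$, so
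\[
J(B',\mu)=J(B,\mu)+\int_t^T\E[Z\mu_s]\,ds\le v^\e_i(t,m)+(T-t)\,\E[Z^+].
\]
As $Z\sim N(0,\delta)$, we have $\E[Z^+]=\sqrt{\delta/(2\pi)}$, and \eqref{eq:sqrt} follows.

To prove \eqref{eq:linear} we shift the strategy. Given $\mu\in\A^0$, put $\nu_s=\mu_{\max(s-\delta,\,t)}$. Then $\nu\in\mathcal D$ and $C(\nu)\le C(\mu)$. Since $\delta\le T-t$ by \eqref{eq:delay},
\[
\left|\int_t^T(\mu_s-\nu_s)\,ds\right|=\left|\int_{T-\delta}^T(\mu_s-i)\,ds\right|\le\delta .
\]
The increment $B_T-B_s$ is centred and independent of $\mu_s-\nu_s$. Hence
\[
J(B,\mu)\le J(B,\nu)+\E\left[B_T\int_t^T(\mu_s-\nu_s)\,ds\right]
\le v^\e_i(t,m)+\delta\,\E|B_T| .
\]
Take the supremum over $\mu$ and use $\E|B_T|\le\sqrt{m^2+T-t}$. \qed

\section{Explicit example}\label{sec:example}

The value can be computed in the limit of vanishing costs. Let $t=m=0<T$ and $X_s=B_{s-\theta^\e_s}$. No strategy earns more than
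\[
w(\e)=\int_0^T\E[X_s^+]\,ds=\frac1{\sqrt{2\pi}}\int_0^T\sqrt{s-\theta^\e_s}\,ds .
\]
Given a partition $0=s_0<\dots<s_n=T$, keep the facility open on $(s_k,s_{k+1}]$ exactly when $X_{s_k}>0$. This strategy switches at most $n$ times, and its expected revenue $\sum_k(s_{k+1}-s_k)\E[X_{s_k}^+]$ is a Riemann sum for $w(\e)$. Hence $v^\e_i(0,0)\to w(\e)$ as $c_{01},c_{10}\to0$. By dominated convergence,
\[
\frac{w(0)-w(\e)}{\e}
=\frac1{\sqrt{2\pi}}\int_0^T\frac{\tanh(s/\e)}{\sqrt s+\sqrt{s-\theta^\e_s}}\,ds
\longrightarrow\sqrt{\frac T{2\pi}}\qquad\text{as }\e\searrow0 .
\]
At this point \eqref{eq:linear} bounds the loss by $\e\sqrt T$. The order $\e$ therefore cannot be improved in a bound which, like \eqref{eq:linear}, holds for all positive costs and does not depend on them.

\section{Summary and conclusion}\label{sec:end}

In the Brownian OSP started at time $t$, observation noise of level $\e$ is worth exactly as much as a delay of $\theta^\e_s-\theta^\e_t$ at time $s$. This delay grows with $\e$, which gives monotonicity, and it never exceeds $\e$, which gives convergence. The argument relies on the Gaussian structure, which makes the delay deterministic, and on the linearity of the revenue, which lets the unseen increment of the Brownian motion average out. Non-linear revenues and non-linear filters are not covered and would require further ideas.

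\end{document}
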